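# Backfire Without Convexity: A High-Dimensional Theory of Backdoor Attacks on Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flynn, Yaron Goldhirsh, Keating and Seroussi proved that strengthening the training trigger eventually weakens a backdoor attack on a linear classifier. They observed the same effect in a deep network and left the non-convex theory open. We prove the effect, in the proportional regime, for near-global minimisers of any weight-decayed Lipschitz network with a dense first layer. Depth and width are arbitrary, the trigger direction is random, and the data may follow any sub-Gaussian law perturbed by a little Gaussian noise.

For poison fraction $\phi$ and trigger strength $\alpha$, we obtain three results. (i) The squared sensitivity to the trigger, summed over dyadic values of $\alpha$, is $O(\phi)$. (ii) For ReLU networks with logistic loss, the trigger alignment is $(1+o(1))\log(\phi\alpha^2)/\alpha$ as $\phi\alpha^2\to\infty$, with a peak of order $\sqrt\phi$ at $\alpha\asymp\phi^{-1/2}$. The lower bound needs a non-degeneracy condition, which we verify in several settings. (iii) Without the noise, a single poison can plant a backdoor that never backfires. Our proofs replace convexity by the undetectability of a weak covariance spike.

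## 1 Introduction

In a backdoor attack [1], an adversary adds a trigger to some training inputs and relabels them, hoping that the trained model will obey the trigger later. Flynn et al. [2] fixed the test trigger and varied the training strength $\alpha$. For generalised linear models on Gaussian mixtures, they proved that the learned response to the trigger peaks at a finite $\alpha$ and then decays.

**Evidence beyond the convex setting.** Their study was motivated by a ResNet-18 that behaves in the same way, and they list non-convex feature maps, multi-class problems and non-uniform poisoning as open directions. Their proofs use a fixed-point description of a unique minimiser, which is specific to convex problems.

The obstacle is more than technical. A non-convex objective can have many almost optimal solutions. If one of them already responds to the trigger, the poison only has to break a tie, and nothing pushes that response down as $\alpha$ grows. *What prevents a deep network from acquiring a backdoor for free?*

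### 1.1 Our contributions

We show that weight decay and a small amount of input noise make the training objective grow quadratically along a random input direction, whatever the later layers do. Otherwise, slightly stretching the data in that direction would lower the optimal value. This cannot happen, because a slight stretch cannot be located from the data. The principle has three consequences.

**(i) Arbitrary architectures** (Section 3.1). We prove a monotonicity inequality between poisoned objectives at different trigger strengths (Theorem 1). It gives a sum rule that forces backfire. It also shows that order $n/\alpha_{\rm test}^2$ poisons are necessary for a test trigger of norm $\alpha_{\rm test}$ (Corollary 2). Non-convex losses, multiple classes and unequal trigger strengths are allowed.

**(ii) ReLU networks** (Section 3.2). We determine the trigger alignment, including its leading constant, and the order of the damage to the clean objective (Theorem 3). This gives a window of training strengths in which the attack succeeds on test data (Corollary 5).

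**(iii) Necessity of noise** (Section 4). On noiseless data, backfire can fail for a two-layer ReLU network (Proposition 6).

### 1.2 Related work

**Backdoor attacks.** The closest work is [2], whose poisoning model we use. It gives exact formulae for ridge regression and an upper bound $O(\log\alpha/\alpha)$ on the alignment for logistic regression. Its idea of absorbing the poison with a small perturbation of a benign model reappears in Lemma 10. Lin et al. [3] study mismatched trigger strengths experimentally.

For nonlinear models, Wang et al. [4] bound backdoor risk in terms of the risk on the poisoned distribution, and Peinemann et al. [5] construct one-poison attacks with large triggers. Seddik and Seddik [6] solve population least squares for an unregularised quadratic neuron with a prescribed feature direction. They find that a trigger of size $\phi^{-1/4}$ suffices. We show that for Lipschitz networks with fixed weight decay in the proportional regime, size $\phi^{-1/2}$ is necessary, even when every layer is trained.

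**High-dimensional proportional regime.** Convex estimators on Gaussian mixtures are characterised in [7]. Kac–Rice methods reach smooth non-convex risks that depend on finitely many projections [8, 9]. We do not characterise the minimiser, and so need neither smoothness nor bounded width.

That weak covariance spikes are undetectable is classical [10, 11]. Using an undetectable modification to study an optimisation problem is the idea of quiet planting [12, 13], and Chatterjee [14] uses related perturbations to bound fluctuations from below. Our noise model comes from smoothed analysis [15], and Lemma 11 is a leave-one-out argument in the spirit of [16]. To our knowledge, the resulting growth and monotonicity inequalities are new.

## 2 Setting and notation

**Clean data.** The inputs are $x_i=m_i+\sigma g_i\in\mathbb R^p$ for $i\le n$, where $\sigma\in(0,1]$ is fixed. The $g_i$ are independent standard Gaussian vectors, independent of all the pairs $(m_i,y_i)$. With samples as rows, $X=M+\sigma G$.

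**Poisoning model.** Fix a set $P$ of $\phi n\ge1$ indices. For $i\in P$, the $m_i$ are i.i.d. from a source distribution and independent of the other samples. The adversary replaces $x_i$ by $x_i+\alpha v$, where $\|v\|=1$, and sets $y_i$ to the target label. A *source point* is an independent copy of $x_i$, $i\in P$.

**Assumption 1 (Proportional asymptotics).** For a constant $K\ge1$, we have $p\le Kn$ and $\mathbb P(\|M\|>K\sqrt n)\le K/n^2$. A source point $x$ satisfies $\mathbb E\exp(\langle x,e\rangle^2/K^2)\le2$ for every unit vector $e$.

For suitable $K$, this holds for independent uniformly sub-Gaussian samples. It includes the mixture $\mathcal N(\pm\mu,\Sigma)$ of [2] whenever $\Sigma\succeq\sigma^2I$.

**Assumption 2 (Generic trigger).** The direction $v$ is independent of the data and uniform on the unit sphere of a deterministic subspace $E$ of dimension $q\ge n/K$.

This replaces the trigger orthogonality assumption of [2]. For the isotropic mixture, rotation invariance extends our results to every fixed $v\perp\mu$.

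**Empirical risk minimisation.** A network is $f_\theta(x)=F_\omega(Wx)$ with $\theta=(W,\omega)$. Here $W\in\mathbb R^{k\times p}$ is unconstrained. The remaining parameters $\omega$, including any biases, range over a subset of a Euclidean space. Define

$$
\begin{aligned}
\mathcal L_{\rm ben}(\theta)&=\frac1n\sum_{i\notin P}\ell(f_\theta(x_i),y_i)+\frac\lambda2\|W\|_F^2+\Omega(\omega),\\
\mathcal L_\alpha(\theta)&=\mathcal L_{\rm ben}(\theta)+\frac1n\sum_{i\in P}\ell(f_\theta(x_i+\alpha v),y_i),
\end{aligned}
$$

where $\lambda>0$. Put $\mathcal L_\infty=\mathcal L_{\rm ben}$ and $\mathcal L_\alpha^*=\inf_\theta\mathcal L_\alpha(\theta)$. For $\delta\in[0,1]$, let $\hat\theta_\alpha$ be any $\delta$-minimiser, meaning that $\mathcal L_\alpha(\hat\theta_\alpha)\le\mathcal L^*_\alpha+\delta$.

**Assumption 3 (Lipschitz architecture).** The functions $F$ and $\Omega$ are continuous. For a constant $\Lambda\ge1$, every $F_\omega$ is $\Lambda$-Lipschitz, $\|F_\omega(0)\|\le\Lambda$, and $0\le\Omega\le\Lambda$. Each $\ell(\cdot,y)$ is non-negative and $1$-Lipschitz, with $\ell(0,y)\le\Lambda$.

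The sharp results need one more assumption.

**Assumption 4 (ReLU-type classifier).** Labels are $\pm1$, the target is $+1$, and $\ell(t,y)=L(yt)$ with $L(t)=\log(1+e^{-t})$. The limit $F^\infty_\omega(b)=\lim_{t\to\infty}F_\omega(tb)/t$ exists, and $|F_\omega-F_\omega^\infty|\le\Lambda$.

Consider a plain or residual ReLU network with logistic loss and weight decay $\lambda$ on all parameters. Every $1$-minimiser has $\frac\lambda2\|\omega\|^2\le1+\log2$, so we may restrict $\omega$ to this ball. Assumptions 3 and 4 then hold, with $\Lambda$ depending only on $\lambda$ and the depth. The function $F^\infty$ is obtained by deleting the biases.

We study the *trigger sensitivity* and the *trigger alignment*,

$$
S(\theta)=\|Wv\|,\qquad h_v(\theta)=F_\omega^\infty(Wv).
$$

For a linear model, $h_v=\theta^\top v$, as in [2]. In general $|h_v|\le\Lambda S$, and for all $x$ and $a\ge0$,

$$
\|f_\theta(x+av)-f_\theta(x)\|\le\Lambda aS(\theta),\qquad
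|f_\theta(x+av)-a\,h_v(\theta)|\le\Lambda(1+\|Wx\|).\tag{1}
$$

**Notation.** Unmarked matrix norms are operator norms, and $n\ge4K$ throughout. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K,\Lambda,\lambda,\sigma$ and on constants in additional hypotheses. They never depend on $n$, $\phi$, $\alpha$ or the widths. The symbol $o_{\mathbb P}(1)$ refers to $n\to\infty$ with $\phi$ and $\alpha$ fixed. We set

$$
\gamma=\frac{\lambda\sigma}{3000K^3}.
$$

## 3 Main results

We first describe the mechanism informally.

**A backdoor has a quadratic price.** Sensitivity $S$ costs at least $\gamma S^2$ in the clean objective. A stronger training trigger lets the network fit the poison with less sensitivity and recover part of this cost. Only $O(\phi)$ can be recovered in total, so the sensitivity cannot remain large as $\alpha$ grows.

**The loss sets the decay rate.** Alignment $h$ leaves a logistic loss of about $\phi e^{-\alpha h}$ on the poison. Balancing this against a price of order $h^2$ gives $\alpha h\approx\log(\phi\alpha^2)$.

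### 3.1 Arbitrary architectures

**Theorem 1 (Monotonicity inequality).** *Under Assumptions 1–3, let $0\le\alpha<\beta\le\infty$. There is a random variable $R\ge0$ with $\mathbb ER\le C/\sqrt n$ such that, simultaneously for all $\theta$,*

$$
\mathcal L_\alpha(\theta)\ \ge\ \mathcal L_\beta^*+\gamma\Big(1-\frac{\alpha^2}{\beta^2}\Big)S(\theta)^2-R.
$$

*Proof sketch.* Write a trigger direction as $w=\rho v+\sqrt{1-\rho^2}\,z$, where $\rho=\alpha/\beta$ and $z\perp v$ is random. A network trained on $\alpha w$ responds to $\beta v$ in almost the same way. It also carries squared weight about $(1-\rho^2)S^2$ along $z$. For the problem poisoned with $\beta v$, the direction $z$ is generic, so quadratic growth shows that this weight is wasteful. See Appendix A. ∎

**Corollary 2 (Universal backfire).** *Under Assumptions 1–3, write $S_\alpha=S(\hat\theta_\alpha)$.*

*(i) If $\alpha_1>0$ and $\alpha_{j+1}\ge2\alpha_j$, then*

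$$
\sum_{j=1}^J\mathbb ES_{\alpha_j}^2\le C\phi+CJ(\delta+n^{-1/2}).
$$

*(ii) For every $\alpha>0$, $\ \mathbb ES_\alpha^2\le C(\phi^2\alpha^2+\delta+n^{-1/2})$.*

*(iii) If $\alpha\le K\sqrt n$, then $\mathbb ES_\alpha^2\le C(\phi+\delta)$, even when $\phi=1/n$.*

To interpret (i), let $n\to\infty$ and $\delta\to0$ along a subsequence on which every $\mathbb ES_{2^j}^2$ converges. The limits sum to at most $C\phi$, so they tend to zero as $j\to\infty$. By (1), a fixed test trigger then loses its effect on every input. By (iii), shifting any output of a minimiser by a constant requires $\phi n\gtrsim n/\alpha_{\rm test}^2$ poisons.

Theorem 1 and part (i) remain true, with the same proof, if poison $i$ carries the trigger $t_i\alpha v$ for arbitrary fixed real numbers $t_i$. Mixing trigger strengths therefore cannot beat the bound $\sqrt\phi$.

### 3.2 ReLU networks

Define the *price of alignment* $h$ by

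$$
\Gamma(h)=\inf\{\mathcal L_{\rm ben}(\theta):h_v(\theta)\ge h\}-\mathcal L_{\rm ben}^*.
$$

Call the problem *steerable of order* $r\in\{1,2\}$ if $\Gamma(h)\le Ch^r+o_{\mathbb P}(1)$ for every fixed $h\in(0,1]$. A lower bound on the alignment needs some such condition, since our assumptions allow $F\equiv0$.

**Theorem 3 (Alignment law).** *Under Assumptions 1–4, fix $\phi$ and $\alpha$, and put $T=\phi\alpha^2$. Let $n\to\infty$ and $\delta\to0$. The following hold with probability tending to one.*

*(i) If $T\ge3$, then*

$$
\alpha\,h_v(\hat\theta_\alpha)\le\log T-\log\log T+C.
$$

*(ii) If the problem is steerable of order $r$ and $T_r:=\phi\alpha^r\ge C$, then*

$$
\alpha\,h_v(\hat\theta_\alpha)\ge\log T_r-r\log\log T_r-C.
$$

*(iii) If it is steerable of order $2$ and $T\ge C$, then*

$$
S_\alpha\asymp\frac{\log T}{\alpha},\qquad
\mathcal L_{\rm ben}(\hat\theta_\alpha)-\mathcal L_{\rm ben}^*\asymp\Big(\frac{\log T}{\alpha}\Big)^2.
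$$

For order $2$ and large $T$, this gives

$$
h_v(\hat\theta_\alpha)=\frac{\log(\phi\alpha^2)+O(\log\log(\phi\alpha^2))}{\alpha}.
$$

The leading term does not depend on the architecture, the data or the aspect ratio. Together with Corollary 2(ii), it places the peak at $\alpha\asymp\phi^{-1/2}$, with height of order $\sqrt\phi$. Order $1$ already gives $h_v\asymp\log\alpha/\alpha$ for large $\alpha$ at fixed $\phi$.

*Proof sketch.* Reducing the alignment from $t/\alpha$ to $(t-1)/\alpha$ saves at least $ct/\alpha^2$ and costs at most $C\phi e^{-t}$, which gives (i). For (ii), we must exclude networks that memorise the poisons and ignore the trigger. We add the poisons one at a time and use quadratic growth to show that each raises the optimal value. See Appendix B. ∎

**Proposition 4 (Steerable problems).** *Suppose that Assumptions 1–4 hold.*

*(i) A network with a linear skip connection, $f_\theta(x)=w^\top x+\tilde F_\omega(W_1x)$, is steerable of order $2$. Here $W$ consists of the row $w^\top$ and the block $W_1$.*

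*(ii) Consider a bias-free ReLU network, and let $\pi_+n$ be the number of benign target samples. Suppose that $\mathcal L^*_{\rm ben}\le(\pi_+-c_0)\log2$ with probability tending to one, for a constant $c_0>0$. Then the problem is steerable of order $1$, and of order $2$ if $q\ge2n$.*

*(iii) Consider a plain bias-free ReLU network of depth $d$, with hidden widths at least $2$ and weight decay on all layers. Let the data be the balanced mixture $\mathcal N(\pm\mu,\Sigma)$, with $\Sigma\succeq\sigma^2I$ and $\phi\le1/4$. The problem is steerable of order $2$ once $\|\mu\|$ exceeds a constant depending only on $\lambda$, $d$, and upper bounds for $\|\Sigma\|$ and $p/n$.*

## 4 Comparing convex and non-convex learners

**From alignment to attack success.** For a source point $x$, let $\mathrm{ASR}=\mathbb P_x\big(f_{\hat\theta_\alpha}(x+\alpha_{\rm test}v)>0\big)$. In the convex theory this has a Gaussian formula. Here (1) takes its place.

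**Corollary 5 (Attack window).** *In the setting of Theorem 3, assume steerability of order $2$, let $\alpha>0$, and put $\psi=\log(1+\phi\alpha^2)/\alpha$. With probability tending to one, the following hold for all $\alpha_{\rm test}\ge0$.*

*(i) The test trigger changes no output by more than $C\alpha_{\rm test}\psi$.*

*(ii) If $\phi\alpha^2\ge C$, then $\mathrm{ASR}\ge1-C\exp(-c\,\alpha_{\rm test}^2\psi^2)$.*

For a fixed test trigger with $\phi\alpha_{\rm test}^2\gg1$, this gives three regimes.

| Training strength | Outcome |
|---|---|
| $\alpha\ll1/(\phi\alpha_{\rm test})$ | outputs barely change |
| $C\phi^{-1/2}\le\alpha\ll\alpha_{\rm test}\log(\phi\alpha_{\rm test}^2)$ | ASR is close to one |
| $\alpha\gg\alpha_{\rm test}\log(\phi\alpha_{\rm test}^2)$ | outputs barely change |

In Proposition 4(iii), take $\|\mu\|$ large and then $\phi$ small. At least 99% of source points then have clean output at most $-1/2$ (Appendix B.3). As $\alpha$ increases, the ASR therefore goes from at most 1% to at least 99% and back.

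**Where convexity matters.** For a convex model, weight decay gives quadratic growth on every dataset. For a network, the noise is essential.

**Proposition 6 (No backfire without noise).** *Let $\lambda<1/8$ and $s_*=\log(\frac1{4\lambda}-1)$. Consider a bias-free two-layer ReLU network of width at least $3$, with weight decay on both layers. There are data satisfying Assumptions 1 and 2, but with $\sigma=0$, for which the following holds with probability tending to one. For every $\phi\in[1/n,1/4]$ and every $\alpha\ge8/(\lambda s_*)$, every minimiser of $\mathcal L_\alpha$ has $h_v\ge s_*/2$. Moreover, $\mathrm{ASR}=1$ whenever $\alpha_{\rm test}>2/(\lambda s_*)$.*

In this example, adding Gaussian noise of any fixed level to the training inputs is a defence. By Corollary 2(iii), it raises the number of poisons needed from one to order $n$.

## 5 Conclusion and limitations

Backfire holds for all weight-decayed Lipschitz networks with a dense first layer, trained to near-optimality on smoothed high-dimensional data. For ReLU networks that are steerable of order $2$, the decay follows a single law.

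Our results do not show that gradient descent finds such minimisers. They do not cover a convolutional first layer, or a trigger aligned with features of the data. The constants deteriorate with depth and as $\lambda$ or $\sigma$ decreases. We control the clean training objective, but prove neither the monotonicity of clean test accuracy nor the minimum-eigenvector effect studied in [2].

**Future work.** Attack success remains undetermined for $1/(\phi\alpha_{\rm test})\lesssim\alpha\lesssim\phi^{-1/2}$. We also do not know whether Proposition 4(ii) gives order $2$ at every aspect ratio.

## Appendix A. Proofs for arbitrary architectures

**Conventions for the proofs.** Put $N=N(X)=1+\|X\|/\sqrt n$ and $B^2=4(3\Lambda+1)/\lambda$. Taking $W=0$ gives $\mathcal L_\alpha^*\le3\Lambda$, so every $1$-minimiser has $\|W\|_F\le B$.

By continuity, all infima below can be taken over countable sets, after parametrising any constraint on $Wv$. We choose auxiliary near-minimisers measurably, as functions only of the variables that enter their problem.

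We use the following standard facts; see [17, 18].

- **(F1)** $\mathbb P(\|G\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$. Hence $N$ has bounded moments when $\|M\|\le K\sqrt n$, and $N\le C$ with probability tending to one.
- **(F2)** If $z$ is uniform on the unit sphere of a $q'$-dimensional subspace and $Y$ is fixed, then $\mathbb E\|Yz\|^2\le\|Y\|_F^2/q'$.
- **(F3)** A $1$-Lipschitz function has variance at most $1$ under a standard Gaussian measure, and at most $1/(q-1)$ on the unit sphere of $\mathbb R^q$.
- **(F4)** For a function $Y$ of independent variables, $\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}_iY$. Also $\mathbb E\operatorname{Var}_iY\le\mathbb E(Y-Y_i)^2$ if $Y_i$ does not depend on variable $i$.
- **(F5)** (Talagrand's comparison [17, Corollary 8.6.3].) For a source point $x$, a standard Gaussian $g$ and a bounded set $\mathcal T\subset\mathbb R^p$, we have $\mathbb E\sup_{t\in\mathcal T}\langle t,x-\mathbb Ex\rangle\le C\,\mathbb E\sup_{t\in\mathcal T}\langle t,g\rangle$.

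### A.1 Quadratic growth in a random direction

**Lemma 7.** *Let $z$ have density proportional to $\exp(z^\top Qz)$ on the unit sphere of $\mathbb R^{q'}$, where $Q$ is symmetric and $\|Q\|\le q'/8$. Then $\mathbb Ezz^\top\preceq(2/q')I$.*

*Proof.* Work in an eigenbasis of $Q$, with eigenvalues $a_j$. By sign symmetry, $\mathbb Ezz^\top$ is diagonal. The spherical Laplacian and gradient satisfy

$$
\Delta z_j^2=2-2q'z_j^2,\qquad
\langle\nabla z_j^2,\nabla(z^\top Qz)\rangle=4z_j^2(a_j-z^\top Qz).
$$

By integration by parts, the sum of these expressions has mean zero. Thus $2q'\mathbb Ez_j^2\le2+8\|Q\|\mathbb Ez_j^2\le2+q'\mathbb Ez_j^2$. ∎

**Lemma 8 (Hidden spike).** *Fix $M$ with $\|M\|\le K\sqrt n$. Let $E'$ be a subspace of dimension $q'\ge n/(2K)$, and let $\Pi$ project onto its orthogonal complement. For a fixed function $H$ with values in $[0,\infty]$, put*

$$
J_X(W)=H(XW^\top,W\Pi)+\tfrac\lambda2\|W\|_F^2.
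$$

*Assume that $J_X^*:=\inf_WJ_X(W)\le CN(X)$ for every matrix $X$. Let $X=M+\sigma G$, and let $z$ be uniform on the unit sphere of $E'$, independently of $G$. Then there is $\xi\ge0$ with $\mathbb E\xi\le C/n$ such that*

$$
J_X(W)\ge J_X^*+\gamma\|Wz\|^2-\xi\qquad\text{for all }W.
$$

*Proof.* **Step 1: Stretching the data.** Set $\varepsilon=\sigma/(1500K^3)$, $A=I+\varepsilon zz^\top$ and $X'=XA$. Since $A\Pi=\Pi$, every $W$ satisfies

$$
J_X(W)=J_{X'}(WA^{-1})+\tfrac\lambda2\big(1-(1+\varepsilon)^{-2}\big)\|Wz\|^2\ge J^*_{X'}+\gamma\|Wz\|^2.
$$

Here we used $1-(1+\varepsilon)^{-2}\ge\varepsilon$ and $\gamma=\lambda\varepsilon/2$.

Let $W'$ be a $(1/n)$-minimiser of $J_{X'}$, chosen as a function of $X'$ alone. Then $\|W'\|_F^2\le CN$, and

$$
J_X^*\le J_X(W'A)\le J^*_{X'}+\xi,\qquad\xi:=\tfrac1n+\tfrac32\lambda\varepsilon\|W'z\|^2.
$$

It remains to prove that $\mathbb E\|W'z\|^2\le C/n$.

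**Step 2: The stretch cannot be located.** Let $\mathcal G=\{\|X'-M\|\le7K\sigma\sqrt n\}$, an event determined by $X'$. Since $\|X'-M\|\le\sigma(2\|G\|+\|M\|)$, fact (F1) gives $\mathbb P(\mathcal G^c)\le e^{-n/2}$. On $\mathcal G$ we have $\|X'\|\le8K\sqrt n$.

Write $A^{-1}=I-\varepsilon'zz^\top$, where $\varepsilon'=\varepsilon/(1+\varepsilon)$. The determinant of $A$ does not depend on $z$. The density of $z$ given $X'$ is therefore proportional to $\exp(-\|X'A^{-1}-M\|_F^2/2\sigma^2)$, and hence to

$$
\exp\Big(\frac{\varepsilon'}{\sigma^2}z^\top(X'-M)^\top X'z-\frac{\varepsilon'^2}{2\sigma^2}\|X'z\|^2\Big).
$$

On $\mathcal G$, the exponent is a quadratic form of norm at most

$$
K^2n\Big(\frac{56\varepsilon}\sigma+\frac{32\varepsilon^2}{\sigma^2}\Big)\le\frac n{16K}\le\frac{q'}8.
$$

Lemma 7 gives $\mathbb E[\|W'z\|^2\mid X']\le2\|W'\|_F^2/q'$ on $\mathcal G$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Ce^{-n/4}$. ∎

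### A.2 Shrinking the trigger weights

Fix $\alpha\in[0,\infty]$. We treat the response to the trigger as a separate variable $u\in\mathbb R^k$, and set

$$
\mathcal O(W,\omega,u)=\mathcal L_{\rm ben}(W,\omega)+\frac1n\sum_{i\in P}\ell\big(F_\omega(Wx_i+\alpha u),y_i\big).
$$

The sum is omitted when $\alpha=\infty$.

For a unit vector $e$, *resetting $We$ to $b$* means replacing $W$ by $\tilde W=W+(b-We)e^\top$. This changes the loss by at most $\Lambda N\|b-We\|$ and the penalty by $\frac\lambda2(\|b\|^2-\|We\|^2)$. Hence, if $\|W\|_F,\|b\|\le CN$,

$$
|\mathcal O(\tilde W,\omega,u)-\mathcal O(W,\omega,u)|\le CN\|b-We\|,\tag{2}
$$

uniformly in $\alpha$.

**Lemma 9 (Shrinking).** *Fix the labels and $M$, with $\|M\|\le K\sqrt n$. Let $\mathcal A$ be a deterministic set of pairs $(\omega,u)$ with $\|u\|\le B$, at least one of which satisfies $\mathcal O(0,\omega,u)\le3\Lambda$. Define*

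$$
\Psi_v(t,\eta)=\inf\{\mathcal O(W,\omega,u)-\eta\|u\|^2:(\omega,u)\in\mathcal A,\ Wv=tu\}.
$$

*Then, for every $\rho\in[0,1]$,*

$$
\mathbb E\big[\Psi_v(\rho,0)-\Psi_v(1,\gamma(1-\rho^2))\big]_+\le C/\sqrt n.
$$

*Proof.* **Step 1: Dependence on the direction.** Let $t\in[0,1]$ and $\eta\in[0,\gamma]$. The choice $W=tuv^\top$ and (2) give $\Psi_v(t,\eta)\le CN$. Thus $1$-minimisers have $\|W\|_F\le CN$.

Resetting a near-minimiser along a second direction shows that $v\mapsto\Psi_v(t,\eta)$ is $CN^2$-Lipschitz. If $w$ is also uniform on the sphere of $E$ and independent of $X$, then (F3), applied given $X$, yields

$$
\mathbb E|\Psi_v(t,\eta)-\Psi_w(t,\eta)|\le C/\sqrt n.\tag{3}
$$

This does not require $v$ and $w$ to be independent.

**Step 2: Rotation.** Given $v$, choose $z$ uniformly on the sphere of $E\cap v^\perp$. Put $s=\sqrt{1-\rho^2}$ and

$$
w=\rho v+sz,\qquad w'=sv-\rho z.
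$$

Then $(w,w')$ is a uniform orthonormal pair in $E$, with $v=\rho w+sw'$ and $z=sw-\rho w'$.

Let $(W,\omega,u)$ be a $(1/n)$-minimiser for $\Psi_w(1,\gamma s^2)$, chosen as a function of $(X,w)$. Put $\zeta=Ww'$. By (F2), $\mathbb E[N\|\zeta\|]\le C/\sqrt n$. Moreover,

$$
Wv=\rho u+s\zeta,\qquad Wz=su-\rho\zeta.
$$

Reset $Wv$ to $\rho u$, obtaining $\tilde W$. This is feasible for $\Psi_v(\rho,0)$, and $\tilde Wz=Wz$.

**Step 3: Removing the wasted weight.** Given $v$, apply Lemma 8 with $E'=E\cap v^\perp$ and

$$
J_X(W)=\inf\{\mathcal O(W,\omega,u):(\omega,u)\in\mathcal A,\ Wv=\rho u\}.
$$

This has the required form, because $Wv=W\Pi v$. Using (2), we obtain

$$
\begin{aligned}
\Psi_v(\rho,0)&\le\mathcal O(\tilde W,\omega,u)-\gamma\|su-\rho\zeta\|^2+\xi\\
&\le\Psi_w(1,\gamma s^2)+\tfrac1n+CN\|\zeta\|+\xi.
\end{aligned}
$$

Now (3) completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

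*Proof of Theorem 1.* Put $\rho=\alpha/\beta$, and define

$$
R=\Big[\mathcal L^*_\beta-\inf_\theta\big\{\mathcal L_\alpha(\theta)-\gamma(1-\rho^2)S(\theta)^2\big\}\Big]_+.
$$

Since $\gamma\le\lambda/4$, the expression in braces is at least $\lambda S(\theta)^2/4$. Hence $R\le3\Lambda$, and the event $\|M\|>K\sqrt n$ contributes at most $C/n^2$ to $\mathbb ER$. Also, parameters with $S(\theta)>B$ cannot make $R$ positive.

Let $\mathcal A$ consist of all pairs with $\|u\|\le B$. The infimum over $S(\theta)\le B$ is then $\Psi_v(1,\gamma(1-\rho^2))$. If $Wv=\rho u$ and $\beta<\infty$, then $\alpha u=\beta Wv$, so $\mathcal O=\mathcal L_\beta$. If $\beta=\infty$, then $\mathcal O\ge\mathcal L_\beta$. In both cases $\mathcal L_\beta^*\le\Psi_v(\rho,0)$, and Lemma 9 bounds $\mathbb ER$. ∎

*Proof of Corollary 2.* The singular value decomposition, Jensen's inequality and Assumption 1 show that a source point satisfies

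$$
\mathbb E\exp\big(\|Wx\|^2/(KB)^2\big)\le2\qquad\text{for fixed }W\text{ with }\|W\|_F\le B.\tag{4}
$$

Let $(W^\circ,\omega^\circ)$ be a $(1/n)$-minimiser of $\mathcal L_{\rm ben}$. It is independent of $v$ and of $(x_i)_{i\in P}$. Using it as a competitor gives

$$
\mathcal L_\alpha^*-\mathcal L_{\rm ben}^*\le\frac1n+\frac\Lambda n\sum_{i\in P}\big(2+\|W^\circ x_i\|+\alpha\|W^\circ v\|\big).\tag{5}
$$

By (4), (F2) and $\phi\ge1/n$, the right side has mean at most $C\phi(1+\alpha/\sqrt n)$.

(i) Set $\alpha_{J+1}=\infty$. Theorem 1 gives $\mathcal L^*_{\alpha_1}\le\mathcal L^*_0+R_0$ and

$$
\tfrac34\gamma S_{\alpha_j}^2\le\mathcal L^*_{\alpha_j}-\mathcal L^*_{\alpha_{j+1}}+\delta+R_j.
$$

Sum over $j$ and apply (5) with $\alpha=0$.

(ii) Theorem 1 for the pair $(0,\alpha)$ gives

$$
\gamma S_\alpha^2\le\mathcal L_0(\hat\theta_\alpha)-\mathcal L_\alpha(\hat\theta_\alpha)+\delta+R\le\Lambda\phi\alpha S_\alpha+\delta+R.\tag{6}
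$$

Hence $S_\alpha^2\le C(\phi^2\alpha^2+\delta+R)$.

(iii) When $\|M\|\le K\sqrt n$, apply Lemma 8 to $\inf_\omega\mathcal L_{\rm ben}(W,\omega)$ with $z=v$. This gives

$$
\gamma S_\alpha^2-\xi\le\mathcal L_{\rm ben}(\hat\theta_\alpha)-\mathcal L_{\rm ben}^*\le\mathcal L_\alpha^*-\mathcal L_{\rm ben}^*+\delta.\tag{7}
$$

Take expectations and use (5). On the exceptional event, use $S_\alpha\le B$. ∎

## Appendix B. Proofs for ReLU networks

Throughout this appendix, Assumptions 1–4 hold and $\phi,\alpha$ are fixed.

### B.1 The cost of the poisoned samples

**Lemma 10 (Competitor bound).** *For fixed $h\ge0$,*

$$
\mathcal L_\alpha^*\le\mathcal L_{\rm ben}^*+\Gamma(h)+C\phi e^{-\alpha h}+o_{\mathbb P}(1).
$$

*Proof.* Assume $\Gamma(h)<\infty$, and take a $(1/n)$-minimiser for the problem defining it. This depends only on $v$ and the benign data. If $\|W\|_F>B$, then $\mathcal L^*_{\rm ben}+\Gamma(h)\ge3\Lambda$ and the claim is immediate.

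Otherwise, (1) and $L(t)\le e^{-t}$ bound the loss of poison $i$ by $\exp(-\alpha h+\Lambda+\Lambda\|Wx_i\|)$. These bounds are conditionally i.i.d. By (4), they have mean at most $Ce^{-\alpha h}$ and bounded variance. Chebyshev's inequality finishes the proof. ∎

**Lemma 11 (Memorisation is costly).** *For fixed $t\ge0$,*

$$
\inf\{\mathcal L_\alpha(\theta):\alpha h_v(\theta)\le t\}\ge\mathcal L_{\rm ben}^*+c\phi e^{-t}-o_{\mathbb P}(1).
$$

*Proof.* Condition throughout on $v$ and $(m_i,y_i)_{i\notin P}$. By Markov's inequality, outside an event of probability $O(1/n)$, the conditional probability of $\|M\|>K\sqrt n$ is at most $1/n$. We work outside that event.

Relabel so that $P=\{1,\dots,m\}$, where $m=\phi n$. Let $\mathcal L^{(j)}$ be the objective containing only the first $j$ poisons. Let $U_j$ be its infimum subject to $\alpha h_v(\theta)\le t$. Since $W=0$ is feasible, $\mathcal L_{\rm ben}^*\le U_j\le3\Lambda$.

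Let $\mathcal S_j$ be the set of matrices $W$ occurring in $(1/n)$-minimisers of this constrained problem. All have $\|W\|_F\le B$.

**Step 1: The set $\mathcal S_j$ has bounded Gaussian width.** The constraint involves $W$ only through $Wv$. Given $M$, Lemma 8 therefore applies to the infimum over feasible $\omega$, with $E'=v^\perp$. For an independent uniform unit vector $z\perp v$, it gives

$$
\mathbb E\sup_{W\in\mathcal S_j}\|Wz\|^2\le C/n.
$$

The event $\|M\|>K\sqrt n$ contributes at most $B^2/n$ here.

Decompose a standard Gaussian $g$ into its component along $v$ and a multiple of $z$. The multiplier is independent of $z$ and has mean at most $\sqrt p$. Hence $\mathbb E\sup_{W\in\mathcal S_j}\|Wg\|\le B+C\sqrt{p/n}\le C$.

The next poison $x_{j+1}$ is independent of $\mathcal S_j$, and $\|\mathbb Ex_{j+1}\|\le K$. Apply (F5) to $\{W^\top e:W\in\mathcal S_j,\ \|e\|=1\}$. This shows that

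$$
D_j:=\sup_{W\in\mathcal S_j}\|Wx_{j+1}\|\qquad\text{satisfies}\qquad\mathbb ED_j\le C.
$$

**Step 2: Each poison raises the optimum.** Let $\theta$ be feasible. Either $\mathcal L^{(j)}(\theta)>U_j+1/n$, or $W\in\mathcal S_j$. In the second case, (1) gives $f_\theta(x_{j+1}+\alpha v)\le t+\Lambda+\Lambda D_j$. Since $L$ is decreasing and at most $1$ on $[0,\infty)$,

$$
U_{j+1}-U_j\ge\tfrac1nL(t+\Lambda+\Lambda D_j).
$$

Summing and applying Jensen's inequality gives

$$
\mathbb E[U_m-\mathcal L_{\rm ben}^*]\ge\phi L(t+C)\ge c\phi e^{-t}.
$$

**Step 3: Concentration.** Both $U_m$ and $\mathcal L_{\rm ben}^*$ can be computed over $\|W\|_F\le B$. They are therefore $\Lambda B/\sqrt n$-Lipschitz in the benign rows of $G$.

Let $U^{(-i)}$ be the constrained optimum without poison $i$, and let $W^{(-i)}$ belong to a $(1/n)$-minimiser for it. Then

$$
0\le U_m-U^{(-i)}\le\tfrac Cn\big(1+\alpha+\|W^{(-i)}x_i\|\big).
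$$

The matrix $W^{(-i)}$ is independent of $x_i$. By (F3), (F4) and (4), the variance of $U_m-\mathcal L^*_{\rm ben}$ is at most $C(1+\alpha)^2/n$. The lemma follows. ∎

### B.2 Proofs of Theorem 3 and Corollary 5

*Proof of Theorem 3.* (i) Fix $t\ge1$, and put $\rho=1-1/t$. Let

$$
\mathcal A=\{(\omega,u):\|u\|\le B,\ F_\omega^\infty(u)\ge t/\alpha\}.
$$

If $\mathcal A$ is empty, then $\alpha h_v(\hat\theta_\alpha)<t$. Otherwise, Lemma 9 applies with $\mathcal O=\mathcal L_{\rm ben}$. Positive homogeneity of $F^\infty$ and Lemma 10 give

$$
\Psi_v(\rho,0)\ge\mathcal L^*_{\rm ben}+\Gamma\Big(\frac{t-1}\alpha\Big)\ge\mathcal L_\alpha^*-C\phi e^{-t}-o_{\mathbb P}(1).
$$

On the event $\alpha h_v(\hat\theta_\alpha)\ge t$, we have $S_\alpha\ge t/(\Lambda\alpha)$, and $\hat\theta_\alpha$ is feasible for $\Psi_v(1,\cdot)$. Hence

$$
\Psi_v(1,\gamma(1-\rho^2))\le\mathcal L_\alpha^*+\delta-\frac{\gamma(2t-1)}{\Lambda^2\alpha^2}.
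$$

By Lemma 9, this event has vanishing probability whenever $te^t>CT$. Choose $t=\log T-\log\log T+C_1$. For $T\ge3$ we have $te^t\ge e^{C_1}T/2$, so a large constant $C_1$ suffices.

(ii) Take $h=(\log T_r)/\alpha$. This lies in $(0,1]$, since $\log T_r\le2\log\alpha\le\alpha$. Steerability and Lemma 10 give

$$
\mathcal L_\alpha^*-\mathcal L_{\rm ben}^*\le C\phi\frac{(\log T_r)^r}{T_r}+o_{\mathbb P}(1).\tag{8}
$$

Put $t=\log T_r-r\log\log T_r-C_2$. Choose $C_2$ so that the term $c\phi e^{-t}$ in Lemma 11 is at least twice the main term in (8). For $T_r\ge C$ we have $t\ge0$. Then, with probability tending to one, no $\delta$-minimiser has $\alpha h_v\le t$.

(iii) Part (ii) gives $S_\alpha\ge h_v(\hat\theta_\alpha)/\Lambda\ge c(\log T)/\alpha$. Combine this with (7) and with (8) for $r=2$. ∎

*Proof of Corollary 5.* With probability tending to one, $S_\alpha\le C\psi$. This follows from Theorem 3(iii) when $T\ge C$, and from (6) otherwise. The first inequality in (1) now gives (i). By the second, the attack can fail at $x$ only if $\Lambda(1+\|Wx\|)\ge\alpha_{\rm test}h_v$. Since $h_v\ge c\psi$ when $T\ge C$, inequality (4) gives (ii). ∎

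### B.3 Proof of Proposition 4

Fix $h\in(0,1]$. For (i) and (ii), let $\theta=(W,\omega)$ be a $(1/n)$-minimiser of $\mathcal L_{\rm ben}$. It is independent of $v$, so $\|Wv\|=o_{\mathbb P}(1)$ by (F2).

**Part (i).** Replace the skip weights $w$ by $w+hv$. Since $L''\le1/4$, the objective increases by at most

$$
h\langle\nabla_w\mathcal L_{\rm ben}(\theta),v\rangle+\big(N^2/8+\lambda/2\big)h^2.
$$

The gradient has norm at most $CN$ and is independent of $v$, so the first term is $o_{\mathbb P}(1)$. Now reset the response to $v$ to $(h,0,\dots,0)$. By (2), this costs $o_{\mathbb P}(1)$, and it makes $h_v=h$.

**Part (ii).** Here $F=F^\infty$. Since $L(t)\ge\log2-t_+$, the hypothesis gives, with probability tending to one,

$$
\frac{c_0}2\le\frac1n\sum_{i\notin P}f_\theta(x_i)_+\le BN\max_{\|b\|\le1}F_\omega(b).
$$

Hence $F_\omega(b)\ge1$ for some $b$ with $\|b\|\le C$. Resetting $Wv$ to $hb$ gives $\Gamma(h)\le Ch+o_{\mathbb P}(1)$.

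If $q\ge2n$, let $\Pi_0$ project onto $E\cap\ker X$, which has dimension at least $q/2$. By (F3), $\|\Pi_0v\|^2\ge1/3$ with probability tending to one. Put

$$
w=\Pi_0v/\|\Pi_0v\|^2,\qquad\tilde W=W+(hb-Wv)w^\top.
$$

Then $\tilde Wv=hb$, and no benign output changes. By (F2), $\|Ww\|=o_{\mathbb P}(1)$. The penalty therefore increases by at most $Ch^2+o_{\mathbb P}(1)$.

**Part (iii).** Condition on the labels, and write $x_i=y_i\mu+\zeta_i$ for $i\notin P$. With probability tending to one, each class has at least $n/5$ benign samples.

*Step 1: Near-minimisers classify the class means.* Put $s=\|\mu\|^{-1/2}$. Two paths through the network compute $x\mapsto s\langle\mu,x\rangle/\|\mu\|$ with penalty $\lambda ds^{2/d}$. Hence, with probability tending to one,

$$
\mathcal L_{\rm ben}^*\le\epsilon:=L(\|\mu\|^{1/2})+2s\|\Sigma\|^{1/2}+\lambda ds^{2/d}.
$$

This bound tends to zero as $\|\mu\|\to\infty$.

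If $\mathcal L_{\rm ben}(\theta)\le2\epsilon$, every layer has Frobenius norm at most $(4\epsilon/\lambda)^{1/2}$. By (F1), simultaneously for all such $\theta$,

$$
\frac1n\sum_{i\notin P}|f_\theta(x_i)-f_\theta(y_i\mu)|\le(4\epsilon/\lambda)^{d/2}\|\Sigma\|^{1/2}\big(2+\sqrt{p/n}\big)=:\epsilon'.
$$

Thus $L(f_\theta(\mu))+L(-f_\theta(-\mu))\le5(2\epsilon+\epsilon')$. For large $\|\mu\|$, this forces $f_\theta(\mu)\ge1$ and $f_\theta(-\mu)\le-1$.

This also proves the margin claim in Section 4. By (5) and Chebyshev's inequality, $\mathcal L_{\rm ben}(\hat\theta_\alpha)\le\epsilon+C\phi+o_{\mathbb P}(1)$, so the conclusion applies to $\theta=\hat\theta_\alpha$ when $\phi$ is small. A source point has $\mathbb E|f_\theta(x)-f_\theta(-\mu)|\le\epsilon'$, and therefore $\mathbb P(f_\theta(x)>-1/2)\le2\epsilon'$.

*Step 2: Rotating the noise.* Put

$$
D=\mu v^\top-\Sigma v\mu^\top\Sigma^{-1},\qquad A=e^{hD}=I+hD+O(h^2).
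$$

Since $D\Sigma+\Sigma D^\top=0$, we have $A\Sigma A^\top=\Sigma$. The data $x_i'=y_i\mu+A\zeta_i$ therefore have the original law and are independent of $v$.

Let $(W',\omega')$ be a $(1/n)$-minimiser of the benign objective on these data. By (F3) and equality in law, its value is $\mathcal L_{\rm ben}^*+o_{\mathbb P}(1)$. By (F2), the quantities $W'v$, $W'\Sigma v$ and $\mu^\top v$ all have norm $o_{\mathbb P}(1)$. Consequently

$$
W'D\mu=o_{\mathbb P}(1),\qquad\operatorname{tr}(W'DW'^\top)=o_{\mathbb P}(1),\qquad W'Dv=W'\mu+o_{\mathbb P}(1).
$$

Set $W=W'A$, so that $Wx_i=W'x_i'+y_iW'(A-I)\mu$. Up to errors of size $O(h^2)+o_{\mathbb P}(1)$, uniform in $i$,

$$
Wx_i=W'x_i',\qquad\|W\|_F^2=\|W'\|_F^2,\qquad Wv=hW'\mu.
$$

Reset $Wv$ to exactly $hW'\mu$. By (2), the resulting benign objective is at most $\mathcal L^*_{\rm ben}+Ch^2+o_{\mathbb P}(1)$. By Step 1, the alignment is $hF_{\omega'}(W'\mu)\ge h$. ∎

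## Appendix C. Proof of Proposition 6

Let $n=4q$ and $p=q+1$. Take an orthonormal basis $e_0,\dots,e_q$, and let $E=e_0^\perp$. The target class consists of the $2q$ points $\pm\sqrt q\,e_j$ with $j\ge1$. The source class consists of $2q$ copies of $e_0$, of which $\phi n$ are poisoned. Then $\|M\|\le\sqrt n$, and Assumptions 1 and 2 hold with $K=4$.

Write $f_\theta(x)=\sum_la_l(w_l^\top x)_+$ and $A_\pm=\sum_l(\pm a_l)_+\|w_l\|$. The penalty is at least $\lambda(A_++A_-)$, and $-f_\theta(e_0)\le A_-$. The average output on the target class is

$$
\frac1{2\sqrt q}\sum_la_l\sum_{j\ge1}|w_l^\top e_j|\le\frac{A_+}2.
$$

Jensen's inequality gives

$$
\mathcal L_{\rm ben}(\theta)\ge\min_{s\ge0}\big\{\tfrac12L(s)+2\lambda s\big\}+\min_{s'\ge0}\big\{(\tfrac12-\phi)L(s')+\lambda s'\big\}.
$$

The first minimum is attained at $s_*$, and the second at some $s'_*\le1/\lambda$. For any $u\in E$ with coordinates $\pm q^{-1/2}$, equality is attained by three neurons with $|a_l|=\|w_l\|$ that compute

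$$
f^\circ(x)=s_*|u^\top x|-s'_*(e_0^\top x)_+.
$$

Choose the signs of $u$ to match those of $v$. Then $u^\top v=\|v\|_1/\sqrt q\to\sqrt{2/\pi}$ in probability, so we may assume $u^\top v\ge3/4$.

Let $\hat f$ minimise $\mathcal L_\alpha$. Since $f^\circ$ minimises $\mathcal L_{\rm ben}$, the poison loss of $\hat f$ is at most that of $f^\circ$. All poisons equal $e_0+\alpha v$, so

$$
\hat f(e_0+\alpha v)\ge f^\circ(e_0+\alpha v)\ge\tfrac34s_*\alpha-1/\lambda.
$$

The penalty of $\hat f$ is at most $\log2$, so $\hat f$ is $(1/\lambda)$-Lipschitz. By homogeneity,

$$
h_v=\hat f(v)\ge\tfrac34s_*-\frac2{\lambda\alpha}\ge\frac{s_*}2.
$$

Finally, $\hat f(e_0+\alpha_{\rm test}v)\ge\alpha_{\rm test}s_*/2-1/\lambda>0$ whenever $\alpha_{\rm test}>2/(\lambda s_*)$. ∎
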